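\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Tube}{\mathcal N}
\newcommand{\St}{\mathcal S}
\newcommand{\Gap}{\mathcal G}
\newcommand{\Crit}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hpsi}{\widehat\psi}

\title{Minimax-Optimal Riemannian Optimization on Unknown Manifolds\\ via Penalized Proximal Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
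\maketitle

\begin{abstract}
We determine how many feasible observations are needed to minimize a smooth function on an unknown closed $m$-dimensional $C^\beta$ manifold in $\R^D$, where $\beta\ge3$. Wu et al.\ proved that stochastic proximal refinement approaches stationarity, provided that the stepsize is small and an accurate conditional sampler is given. Their construction of such a sampler certifies gradient norm $\delta$ only with $\exp(\Omega(D/\delta^2))$ observations. We remove both conditions. Our sampler draws from polynomial patches that interpolate the data, and it penalizes each candidate by a computable bound on its own error. The recursion reaches gradient norm $n^{-(\beta-1)/m}$, and objective gap and infeasibility $n^{-\beta/m}$, with no logarithmic factor and no dependence on $D$. Matching lower bounds hold for every algorithm, so the sample complexity of $\delta$-stationarity is $\Theta(\delta^{-m/(\beta-1)})$. The method adapts to uneven data: for any doubling sampling law, its accuracy depends only on the mass near a minimizer. We also show that uniform approximation of the ideal refinement kernel must lose a logarithmic factor.
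\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\M}f(x),\qquad \M\subset\R^D,
\end{equation}
in which $f$ is available, while the $m$-dimensional manifold $\M$ is known only through $n$ independent points drawn from it. This models design and control tasks for which past feasible solutions have been recorded but the constraints have never been written down.

On a known manifold, $N$ steps of Riemannian gradient descent (RGD) bring the average squared gradient norm down to $O(1/N)$~\cite{boumal}. Wu et al.~\cite{wu} obtained a counterpart for unknown manifolds. Their method, PRISM, draws each iterate from the data distribution reweighted by a proximal energy, with stepsize $\lambda$ and temperature $\tau_k$. Their main theorem bounds the average squared gradient norm by a multiple of
\begin{equation}\label{eq:intro}
 \frac{\Delta_1}{N\lambda}+\frac1N\sum_{k=1}^N\tau_k+\Big(\frac{\varepsilon}{\lambda}\Big)^2 .
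\end{equation}
Here $\Delta_1$ is the initial objective gap, $\lambda$ must be small, and $\varepsilon$ is an assumed Wasserstein accuracy of the sampler.

The statistical difficulty of~\eqref{eq:problem} is contained in $\varepsilon$. For the samplers analyzed in~\cite[Theorem~C.1 and Lemma~C.3]{wu}, the bound on $\varepsilon$ grows exponentially in $1/\tau$ and decays like a power of $n$ with exponent of order $1/D$. Making~\eqref{eq:intro} smaller than $\delta^2$ requires $\tau=O(\delta^2)$, so the resulting sufficient sample size is $\exp(\Omega(D/\delta^2))$. Schedules with $\tau_k\to0$ are not covered at any sample size. This leaves the following question.
\begin{quote}\itshape
What is the best accuracy that $n$ feasible observations allow, and can proximal refinement attain it?
\end{quote}

\textbf{Contributions.} We answer both parts up to constant factors. Table~\ref{tab:summary} compares the results with those of~\cite{wu}.

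Our first contribution is an analysis of proximal refinement that does not localize the kernel near the current point. It extends the theorem of Wu et al., for their algorithm and under their assumptions, to arbitrarily large stepsizes.

Our second and main contribution replaces the assumed sampler by an explicit one. For a $C^\beta$ manifold, the last term of~\eqref{eq:intro} becomes $n^{-2(\beta-1)/m}$. This holds for every $C^2$ objective if the stepsizes grow, or if a cold run starts with an unanchored call. With a fixed stepsize and an arbitrary start it holds for Morse objectives, and up to a logarithm for all others. Under the $C^3$ assumption of~\cite{wu}, $O(\delta^{-m/2})$ observations therefore suffice. Wu et al.\ also ask for accuracy indicators and for guarantees that adapt to uneven coverage. Our sampler provides both.

Our third contribution is a set of lower bounds. They show that no algorithm improves our rates, and that no sampler which approximates the ideal kernel uniformly can deliver them through~\eqref{eq:intro}.

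\begin{table}[ht]
\centering\small
\caption{Informal comparison. Rates in $n$ are for densities bounded above and below.}\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Property & Wu et al.~\cite{wu} & This paper\\
\midrule
Stepsize & $\lambda\le\lambda_{\rm loc}$ & no upper limit (Thm~\ref{thm:oracle})\\
Squared-gradient residual & $(\varepsilon/\lambda)^2$, with $\varepsilon$ assumed & $n^{-2(\beta-1)/m}$ (Thms~\ref{thm:main}, \ref{thm:last})\\
Observations for accuracy $\delta$ & bound exponential in $D/\delta^2$ & $\Theta(\delta^{-m/(\beta-1)})$ (Thms~\ref{thm:last}, \ref{thm:lower})\\
Global gap plus infeasibility & not bounded & $\Theta(n^{-\beta/m})$ (Thms~\ref{thm:last}, \ref{thm:lower})\\
Sampling law & positive $C^1$ density & any doubling law (Thm~\ref{thm:last})\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work.} The construction combines ideas from several areas.

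\noindent\textit{Optimization on learned manifolds.} Apart from~\cite{wu}, the closest work is that of Shustin, Avron and Sober~\cite{shustin}. They run Riemannian methods on a moving least-squares approximation~\cite{sober} of a quasi-uniform sample, with errors governed by the global fill distance. Hauptmann, Korolev and Thorpe~\cite{hauptmann} analyze gradient descent with tangent spaces from local PCA. Kharitenko et al.~\cite{kharitenko} assume an accurate score model. McPherson and Maggioni~\cite{mcpherson} give sample bounds for Fr\'echet means with a local sampling oracle. We are not aware of earlier minimax rates for~\eqref{eq:problem}.

\noindent\textit{Manifold estimation and scattered data.} Aamari and Levrard~\cite{aamari} use local polynomials to estimate a $C^\beta$ manifold and its tangent spaces uniformly, at rates $(\log n/n)^{\beta/m}$ and $(\log n/n)^{(\beta-1)/m}$. These are the natural benchmarks for estimating $\M$ first and optimizing afterwards. The logarithm comes from the largest hole in the sample, and Kim and Zhou~\cite{kim} proved it necessary in Hausdorff distance for $\beta=2$. Our patches follow the local polynomial idea, and our lower bounds use the bump perturbations of this literature. Error bounds in terms of a local spacing appear in~\cite{devore}, and~\cite{krieg} avoids the logarithm for integral norms of the approximation error.

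\noindent\textit{Pessimism and proximal methods.} Penalizing a candidate by its uncertainty is the principle of pessimism in offline reinforcement learning, where it gives bounds that depend only on coverage of the optimum~\cite{jin}. Conservative objective models~\cite{trabucco} have a similar purpose. Our penalty also resembles the upper models of cubic regularization~\cite{nesterov}. The use of the Moreau envelope as a potential follows~\cite{davis}.

\section{Problem Formulation and Benchmark}

This section fixes the model and the measures of error, and then states the result that we improve.

\subsection{Problem Formulation}

\noindent\textit{Notation conventions.} Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. For $p\in\M$, $\Pi_p$ is the orthogonal projection onto $T_p\M$ and $g(p)=\Pi_p\nabla f(p)$ is the Riemannian gradient. We write $f_\star=\min_\M f$ and fix a Borel nearest-point map $P:\R^D\to\M$, which is used only in the analysis.

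The optimizer receives a dataset $\mathcal D_n$ of $n\ge2$ independent points with unknown law $\mu$. Fix integers $1\le m<D$ and $\beta\ge3$, and constants $L,\kappa\ge1$.

\begin{assumption}\label{ass:geometry}
The set $\M$ is a compact $m$-dimensional $C^\beta$ submanifold without boundary, of diameter at most $L$. For each $p\in\M$ there is a $C^\beta$ map $N_p:\{t\in T_p\M:\|t\|<1/L\}\to(T_p\M)^\perp$ with
\[
 N_p(0)=0,\qquad DN_p(0)=0,\qquad \|D^jN_p\|\le L\quad(2\le j\le\beta).
\]
The image of $\Psi_p(t)=p+t+N_p(t)$ lies in $\M$ and contains every $y\in\M$ with $\|y-p\|<1/L$. On $\{x:\dist(x,\M)<1/L\}$, the objective is $C^2$ and $|f|,\|\nabla f\|,\|\nabla^2f\|\le L$.
\end{assumption}

By compactness, every closed $C^\beta$ submanifold and every objective that is $C^2$ near it satisfy this for some $L$. The setting of~\cite{wu} is $\beta=3$. We write $\Tube=\{x:\dist(x,\M)\le1/(2L)\}$.

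\begin{assumption}\label{ass:mass}
The law $\mu$ is carried by $\M$ and is doubling: $\mu(B(p,2r))\le\kappa\,\mu(B(p,r))$ for all $p\in\M$ and $r>0$.
\end{assumption}

We call $\mu$ \emph{regular} if, in addition, $\kappa^{-1}r^m\le\mu(B(p,r))\le\kappa r^m$ for $p\in\M$ and $r\le1$. A density bounded above and away from zero gives a regular law. The typical spacing of the data near $p$ is
\[
 h_n(p)=\min\{r\ge0:\mu(B(p,r))\ge1/n\}.
\]
It is of order $n^{-1/m}$ for regular laws, and of order $n^{-1/(m+s)}$ for a density comparable to $\|y-p\|^s$ with $s>-m$.

We measure the stationarity error and the optimality error of a point $x\in\R^D$ by
\[
 \St(x)=\|g(P(x))\|^2+\dist(x,\M)^2,\qquad
 \Gap(x)=f(P(x))-f_\star+\dist(x,\M).
\]
The distance terms matter. For linear $f$, a point far away in the direction $-\nabla f$ projects to a near-minimizer on any compact manifold.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,\beta,L,\kappa$ and on the tuning constants $b,A,\lambda_-$ of Section~\ref{sec:method}. They do not depend on $D$, $n$, $N$ or the parameter schedule.

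\subsection{Refinement with an Assumed Sampler as a Benchmark}\label{sec:benchmark}

The proximal energy and the ideal kernel of~\cite{wu} are
\[
 E_{\lambda,x}(y)=f(y)+\frac{\|y-x\|^2}{2\lambda},\qquad
 Q_{\lambda,\tau}(x,dy)\propto e^{-E_{\lambda,x}(y)/\tau}\mu(dy).
\]
PRISM starts at any $X_0\in\R^D$ and draws $X_{k+1}\sim\widehat Q_{\lambda_k,\tau_k}(X_k,\cdot)$. It is assumed that
\begin{equation}\label{eq:oracle}
 W_2\big(\widehat Q_{\lambda_k,\tau_k}(x,\cdot),Q_{\lambda_k,\tau_k}(x,\cdot)\big)\le\varepsilon
 \quad\text{for every call $k\ge0$ and input $x$.}
\end{equation}
Write $p_k=P(X_k)$, $\Delta_1=\E f(p_1)-f_\star$ and $\bar\tau_N=N^{-1}\sum_{k=1}^N\tau_k$. All temperatures in this paper lie in $(0,1]$.

Suppose that Assumption~\ref{ass:geometry} holds with $\beta=3$, that $\mu$ has a positive $C^1$ density $\rho$, and that~\eqref{eq:oracle} holds. Theorem~4.5 of~\cite{wu} gives $\lambda_{\rm loc}\in(0,1]$ such that, if $\lambda_k=\lambda\le\lambda_{\rm loc}$ for $k\ge1$, then
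\begin{equation}\label{eq:benchmark}
 \frac1N\sum_{k=1}^N\E\|g(p_k)\|^2\le C\Big[\frac{\Delta_1}{N\lambda}+\bar\tau_N+\frac{\varepsilon^2}{\lambda^2}\Big],
\end{equation}
with $C$ depending on $(\M,f,\rho)$.

\section{Proximal Refinement on Penalized Polynomial Patches}\label{sec:method}

We keep the recursion of PRISM but do not try to approximate $Q$. Section~\ref{sec:patches} builds local models of $\M$ whose error bounds can be read from the data. Section~\ref{sec:law} adds these bounds to the proximal energy. Figures of merit for the resulting recursion are given in Section~\ref{sec:results}. The tuning constants are a patch radius $b>0$, a penalty weight $A>0$, and an arbitrary lower bound $\lambda_->0$ on the stepsizes.

\subsection{From Observations to Polynomial Patches}\label{sec:patches}

Let $\Lambda=\{\alpha\in\mathbb Z_{\ge0}^m:\alpha_1+\dots+\alpha_m\le\beta-1\}$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Interpolation on $\Lambda$ by polynomials of degree at most $\beta-1$ is uniquely solvable~\cite{nicolaides}. By continuity of matrix inversion, we can fix $\eta=\eta(m,\beta)\in(0,1/(8\sqrt m)]$ such that this remains true when each node moves by at most $\eta$, with Lagrange polynomials whose coefficients are bounded in terms of $m$ and $\beta$.

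Consider observations $(z_\alpha)_{\alpha\in\Lambda}$ for which $z_{e_1}-z_0,\dots,z_{e_m}-z_0$ are linearly independent. Let $W\in\R^{D\times m}$ be the Gram--Schmidt orthonormalization of these vectors. Define the center $a=z_0$ and the radius $r=\|z_{e_1}-z_0\|$. We call the family a \emph{stencil} if
\begin{equation}\label{eq:stencil}
 r\le b/\beta\qquad\text{and}\qquad\|z_\alpha-a-rW\alpha\|\le\eta r\quad\text{for all }\alpha\in\Lambda .
\end{equation}
Its \emph{patch} is the polynomial map $\hpsi:\R^m\to\R^D$ of degree at most $\beta-1$ with
\[
 \hpsi(v_\alpha)=z_\alpha,\qquad v_\alpha=W^\top(z_\alpha-a),
\]
restricted to $\B=\{v\in\R^m:\|v\|\le b\}$. It is well defined because $\|v_\alpha/r-\alpha\|\le\eta$.

For each center we keep one stencil of smallest radius, breaking ties by the order of the data. This leaves at most $n$ patches, indexed by $i$. They do not depend on $f$, and are found once by testing at most $n^{|\Lambda|}$ families. Define
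\[
 w_i(v)=(r_i^2+\|v\|^2)^{1/2},\qquad
 \omega(x)=\min\Big\{1,\ \min_i\big(r_i+\|x-a_i\|\big)\Big\}.
\]
The \emph{coverage radius} $\omega$ is $1$-Lipschitz and computable from the data. Each patch extends far beyond its stencil, and $w_i$ records the resulting loss of accuracy.

\begin{proposition}\label{prop:patch}
Under Assumption~\ref{ass:geometry}, there are $b_0\in(0,1/2]$ and $C_1$, depending only on $m,\beta,L$, such that the following holds for $b\le b_0$, every stencil $i$ of points of $\M$, and all $v\in\B$.
\begin{enumerate}
\item[(a)] There is a $C^\beta$ map $\psi_i:\B\to\M$ with $W_i^\top(\psi_i(v)-a_i)=v$, whose image contains $\M\cap B(a_i,b)$.
\item[(b)] For $j=0,1,2$, $\|D^j(\hpsi_i-\psi_i)(v)\|\le C_1w_i(v)^{\beta-j}$. Moreover, $\|D\hpsi_i(v)\|,\|D^2\hpsi_i(v)\|\le C_1$ and $\|\hpsi_i(v)-\psi_i(v)\|\le\min\{w_i(v)/8,\,1/(2L)\}$.
\item[(c)] $\St(\hpsi_i(v))\le4\|\nabla(f\circ\hpsi_i)(v)\|^2+Cw_i(v)^{2\beta-2}$.
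\end{enumerate}
\end{proposition}

In particular, all patches lie in $\Tube$. Part~(c) bounds the true stationarity error by observable quantities, however the data were collected.

\subsection{A Penalized Refinement Law}\label{sec:law}

From now on we fix
\begin{equation}\label{eq:tuning}
 b\le b_0,\qquad A\ge2KC_1b^{1-\beta},\qquad\text{where }K=4L^2+(L+1)/\lambda_- .
\end{equation}
Thus the method needs $m$, $\beta$ and an upper bound on $L$, but nothing about $\mu$. For $\lambda\in[\lambda_-,\infty]$, define the penalized objective, the penalized energy and its minimum by
\[
 U_i(v)=f(\hpsi_i(v))+Aw_i(v)^\beta,\quad
 H_{i,x}(v)=U_i(v)+\frac{\|\hpsi_i(v)-x\|^2}{2\lambda},\quad
 H_\star(x)=\min_{i,\,v\in\B}H_{i,x}(v).
\]
The choice $\lambda=\infty$ removes the anchor. The penalty exceeds any decrease in energy that a patch could gain by leaving $\M$. Where patches overlap, it favors the more accurate ones, so they never have to be glued together.

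Algorithm~\ref{alg:main} selects a patch of nearly minimal energy, by any Borel rule, and samples from the Gibbs law on it. If the data contain no stencil, every call returns the first observation and $\omega\equiv1$.

\begin{algorithm}[ht]
\caption{Penalized proximal refinement}\label{alg:main}
\begin{algorithmic}[1]
\Require Patches built from $\mathcal D_n$, a point $X_0\in\R^D$, parameters $(\lambda_k,\tau_k)_{k=0}^N$
\For{$k=0,\dots,N$}
\State With $\lambda=\lambda_k$, choose $I$ such that $\min_\B H_{I,X_k}\le H_\star(X_k)+\tau_k$
\State Draw $V\in\B$ with density proportional to $\exp(-H_{I,X_k}(v)/\tau_k)$
\State Set $X_{k+1}=\hpsi_I(V)$ and $u_{k+1}=U_I(V)$
\EndFor
\State\Return $X_1,\dots,X_{N+1}$
\end{algorithmic}
\end{algorithm}

The bound on the sampling cost in~\cite[Theorem~C.1]{wu} is exponential in $1/\tau$. Here the cost is polynomial.

\begin{proposition}\label{prop:cost}
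A call with anchor in $\Tube$ and temperature $\tau$ can be executed exactly with at most $Cn\tau^{-m/2}$ evaluations of $f$ in expectation.
\end{proposition}

\section{Optimization Guarantees}\label{sec:results}

We first remove the stepsize restriction from~\eqref{eq:benchmark} and then remove the sampler assumption. After treating uneven coverage, we prove that the rates are optimal. All proofs are in the appendices.

\subsection{Stationarity at Large Stepsizes}

The proof of~\eqref{eq:benchmark} expands the kernel around a unique proximal minimizer. For large $\lambda$ the kernel may have several distant modes. An exponential moment identity handles this case.

\begin{theorem}\label{thm:oracle}
Consider PRISM under the hypotheses on $\M$, $f$, $\rho$ and $\widehat Q$ in Section~\ref{sec:benchmark}. Let $\lambda_k=\lambda\in[\lambda_-,\infty)$ for $k\ge1$. Then, with $C$ depending only on $(\M,f,\rho,\lambda_-)$,
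\[
 \frac1N\sum_{k=1}^N\E\,\St(X_{k+1})\le\frac{16\Delta_1}{N\lambda}+C\big(\bar\tau_N+\varepsilon^2\big).
\]
\end{theorem}

With $\lambda_-=\lambda_{\rm loc}$, this covers every stepsize that~\eqref{eq:benchmark} excludes. The first term keeps decreasing in $\lambda$ while the others stay fixed. The average starts at $X_2$ because $X_1$ does not depend on $\lambda$.

\subsection{Stationarity from Finitely Many Observations}

The remaining upper bounds concern Algorithm~\ref{alg:main}, under Assumption~\ref{ass:geometry} and~\eqref{eq:tuning}. The first makes no assumption on how the data were generated.

\begin{theorem}\label{thm:data}
Fix any finite dataset in $\M$ that contains a stencil, and any $X_0\in\R^D$. Let $\lambda_k=\lambda\in[\lambda_-,\infty)$ for $k\ge1$. Then $\widehat\Delta_1=\E u_1-f_\star$ lies in $[0,C]$, and for every temperature sequence and every $N\ge1$,
\[
 \frac1N\sum_{k=1}^N\E\,\St(X_{k+1})\le C\Big[\frac{\widehat\Delta_1}{N\lambda}+\bar\tau_N+\frac1N\sum_{k=1}^N\E\,\omega(p_{k+1})^{2\beta-2}\Big].
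\]
\end{theorem}

The assumed error $\varepsilon$ has been replaced by the coverage along the trajectory. This term can be monitored, since $\omega(p_k)\le2\omega(X_k)$. No constant deteriorates as $\tau_k\to0$.

For random data the iterates depend on the sample, so they might settle in its largest holes. The next theorem gives two conditions under which this does not affect the rate. Recall that $f|_\M$ is \emph{Morse} if all its critical points are nondegenerate. Its critical set $\Crit$ is then finite, and by compactness there is $\gamma$ with
\begin{equation}\label{eq:morse}
 \dist(p,\Crit)\le\gamma\|g(p)\|\qquad(p\in\M).
\end{equation}
Expectations now include the data.

\begin{theorem}\label{thm:main}
Let $\mu$ be regular, $X_0\in\R^D$, and $\lambda_k=\lambda\in[\lambda_-,\infty)$ for $k\ge1$. Then
\begin{equation}\label{eq:main}
 \frac1N\sum_{k=1}^N\E\,\St(X_{k+1})\le C\Big[\frac1{N\lambda}+\bar\tau_N+n^{-2(\beta-1)/m}\Big]
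\end{equation}
for all $N\ge1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda_0=\infty$ and $\sum_{k\ge0}\tau_k\log(e/\tau_k)\le n^{-\beta/m}$;
\item[(b)] $f|_\M$ is Morse, in which case $C$ also depends on $\gamma$ and $|\Crit|$.
\end{enumerate}
Without (a) or (b), the bound holds with $(\log n/n)^{2(\beta-1)/m}$ as its last term.
\end{theorem}

Condition~(a) restricts only the parameters, so~\eqref{eq:main} is attainable for every objective. For small stepsizes the method can also match the gradient complexity of RGD.

\begin{corollary}\label{cor:linear}
Let $\lambda_-\le\lambda\le1/(80L^3)$ and let $X_1$ be any point of a patch. In each call $k\ge1$, replace $f$ by $y\mapsto f(X_k)+\langle\nabla f(X_k),y-X_k\rangle$ in the energy. Then Theorem~\ref{thm:data}, case~(b) of Theorem~\ref{thm:main}, and the logarithmic bound in that theorem remain valid.
\end{corollary}

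Each such call uses one gradient of $f$. With $\tau_k=k^{-2}$, a uniformly chosen iterate has $\E\,\St\le\delta^2$ after $O(\delta^{-2})$ gradient evaluations, once the statistical term is a small multiple of $\delta^2$.

\subsection{Global Accuracy under Uneven Coverage}

With growing stepsizes we can control the last iterate and its global objective gap. Poorly sampled regions away from a minimizer then do not affect the rate.

\begin{theorem}\label{thm:last}
Let $\mu$ satisfy Assumption~\ref{ass:mass}, and let $p_\star$ be any minimizer of~\eqref{eq:problem}. For every $X_0\in\R^D$, every schedule with $\lambda_k\in[\lambda_-,\infty]$, and every $N\ge1$,
\begin{align*}
 \E\,\St(X_{N+1})&\le C\big[\lambda_N^{-1}+\tau_N+h_n(p_\star)^{2\beta-2}\big],\\
 \E\,\Gap(X_{N+1})&\le C\big[\lambda_N^{-1}+\tau_N\log(e/\tau_N)+h_n(p_\star)^{\beta}\big].
\end{align*}
\end{theorem}

For example, $\lambda_k=k+1$ and $\tau_k=1/(k+1)$ give $\E\,\St(X_{N+1})\le C[N^{-1}+h_n(p_\star)^{2\beta-2}]$ with no knowledge of $\mu$. Only the last parameters enter the bounds, because a call with a large stepsize searches all patches. Its cost is the one in Proposition~\ref{prop:cost}.

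\subsection{Lower Bounds}

An \emph{estimator} is any measurable, possibly randomized, map from $\mathcal D_n$ to $\R^D$. It may use complete knowledge of $f$ and unlimited computation.

Fix an instance $(\M,f,\mu)$ that satisfies Assumptions~\ref{ass:geometry} and~\ref{ass:mass}, such that $f|_\M$ is Morse and $\nabla f\ne0$ on $\Crit$. An example is a coordinate function on the unit sphere $S^m$ with the uniform law. An \emph{alternative} is an instance $(\M',f,\mu')$ that satisfies both assumptions with constants $L'(m,\beta,L)$ and $\kappa'(m,\kappa)$ given by Lemma~\ref{lem:perturb}, and is regular if $\mu$ is. Primes mark its errors and expectations. In this subsection $c$, $n_0$ and $\lambda_+$ may depend on the fixed instance.

\begin{theorem}\label{thm:lower}
Let $p_\star$ be a minimizer. For every $n\ge n_0$ there is an alternative such that every estimator $\widehat X$ satisfies
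\[
 \E\,\St(\widehat X)+\E'\St'(\widehat X)\ge c\min_{q\in\Crit}h_n(q)^{2\beta-2},\qquad
 \E\,\Gap(\widehat X)+\E'\Gap'(\widehat X)\ge c\,h_n(p_\star)^\beta .
\]
\end{theorem}

Apply this to the sphere and combine it with Theorem~\ref{thm:last}. Over all regular instances with given sufficiently large $L$ and $\kappa$, as $n\to\infty$,
\[
 \inf_{\widehat X}\sup\E\,\St(\widehat X)\asymp n^{-2(\beta-1)/m},\qquad
 \inf_{\widehat X}\sup\E\,\Gap(\widehat X)\asymp n^{-\beta/m}.
\]
Hence $\Theta(\delta^{-m/(\beta-1)})$ observations are necessary and sufficient for $\E\,\St\le\delta^2$. The alternatives to the sphere have positive densities with uniform $C^1$ bounds, so the conclusion also holds within the model of~\cite{wu}.

Finally, one might hope to obtain the optimal rate by inserting a better sampler into~\eqref{eq:benchmark}. This is impossible if~\eqref{eq:oracle} is to hold at all anchors near the manifold.

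\begin{proposition}\label{prop:uniform}
Suppose also that $\mu$ is regular. There is $\lambda_+>0$ with the following property. Let $n\ge n_0$, $0<\lambda\le\lambda_+$ and $\tau_k\downarrow0$. For every sampler $\widehat Q$ built from the data, there are an alternative and finitely many anchors $x_j$ within distance $L\lambda$ of $\M'$ such that, with probability at least $1/3$,
\[
 \sup_k\max_jW_2\big(\widehat Q_{\lambda,\tau_k}(x_j,\cdot),Q'_{\lambda,\tau_k}(x_j,\cdot)\big)\ge c\lambda\Big(\frac{\log n}{n}\Big)^{(\beta-1)/m}.
\]
\end{proposition}

\section{Concluding Remarks}

We have identified the minimax rates for optimization on an unknown closed manifold. First, the stationarity theorem for PRISM holds with no upper limit on the stepsize. Second, refinement on penalized patches needs no sampler assumption, allows cooling, and adapts to the mass near a minimizer. Third, no estimator improves the worst-case rates, and uniform approximation of the ideal kernel does not reach them.

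Some questions remain. With a fixed stepsize, an arbitrary start and a degenerate objective, our bound keeps a logarithm, and we do not know whether it is needed. The method requires the dimension, a smoothness bound and noiseless observations. We have not treated manifolds with boundary or tested the method numerically.

\appendix

\section{Structural Properties of the Patches}

This appendix collects standard geometric estimates, proves the patch error bounds, and controls the coverage radius for random data.

\subsection{Uniform Geometry}

\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{ass:geometry}, $f$ is $4L^2$-Lipschitz and $\nabla f$ is $C$-Lipschitz on $\Tube$. The maps $p\mapsto\Pi_p$ and $g$ are $C$-Lipschitz on $\M$. For $x,x'\in\Tube$, $p,y\in\M$ and $z\in\R^D$,
\begin{gather}
 |f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le10L^3\|x'-x\|^2,\label{eq:taylor}\\
 \|(\mathrm{Id}-\Pi_p)(y-p)\|\le L\|y-p\|^2,\label{eq:chord}\\
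 \|P(z)-y\|\le2\|z-y\|,\qquad \St(z)\le2\|g(y)\|^2+C\|z-y\|^2.\label{eq:transfer}
\end{gather}
Here $C$ depends only on $L$.
\end{lemma}

\begin{proof}
If $\|x-x'\|<1/(2L)$, the segment $[x,x']$ lies where the derivative bounds on $f$ hold, and Taylor's theorem applies. For other pairs, the claims about $f$ follow from $|f|,\|\nabla f\|\le L$.

If $\|y-p\|<1/L$, then $y=\Psi_p(t)$ with $\|t\|\le\|y-p\|$. We have $\|N_p(t)\|\le L\|t\|^2/2$, and $T_y\M$ is the graph of $DN_p(t)$, which has norm at most $L\|t\|$. This gives~\eqref{eq:chord} and the Lipschitz bound on $\Pi_p$. Both are trivial for $\|y-p\|\ge1/L$. The bound on $g$ follows.

Finally, $\|P(z)-z\|\le\|y-z\|$ gives the first part of~\eqref{eq:transfer}. The second follows because $g$ is Lipschitz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:patch}}

We drop the index $i$. Constants in this proof depend only on $m,\beta,L$.

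(a) By~\eqref{eq:stencil} and~\eqref{eq:chord},
\[
 \|(\mathrm{Id}-\Pi_a)We_j\|\le\eta+L\|z_{e_j}-a\|^2/r\le\eta+4Lr .
\]
For small $b_0$ this gives $\|(\mathrm{Id}-\Pi_a)W\|\le1/4$. Hence $\|W^\top\Pi_aW-\mathrm{Id}\|\le1/16$, and $\Pi_aW:\R^m\to T_a\M$ has an inverse of norm at most $2$. For $\|s\|\le4b$ put
\[
 \Gamma(s)=\Psi_a(\Pi_aWs),\qquad\Theta(s)=W^\top(\Gamma(s)-a).
\]
Then $\Theta(0)=0$ and $\|D\Theta-\mathrm{Id}\|\le1/16+4Lb\le1/2$. So $\Theta$ is injective, and by the contraction principle its image contains the ball of radius $2b$. By the inverse function theorem, $\psi=\Gamma\circ\Theta^{-1}$ has derivatives of orders $1,\dots,\beta$ bounded by $C$. By construction, $W^\top(\psi(v)-a)=v$.

Any $y\in\M\cap B(a,b)$ equals $\Psi_a(t)$ with $\|t\|\le b$. Hence $y=\Gamma(s)$ with $\|s\|\le2b$. Since $\|\Theta(s)\|\le\|y-a\|\le b$, we get $y\in\psi(\B)$.

(b) We have $\|z_\alpha-a\|\le\beta r\le b$, so (a) gives $z_\alpha=\psi(v_\alpha)$. Let $T$ be the Taylor polynomial of $\psi$ at $0$ of degree $\beta-1$. Then $\|D^j(\psi-T)(v)\|\le C\|v\|^{\beta-j}$. Let $\ell_\alpha$ be the Lagrange polynomials of the nodes $v_\alpha/r$. Interpolation reproduces $T$, so
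\[
 \hpsi(v)-T(v)=\sum_{\alpha\in\Lambda}\ell_\alpha(v/r)\,\big(\psi(v_\alpha)-T(v_\alpha)\big).
\]
Each difference on the right has norm at most $Cr^\beta$. For $j\le2$ it follows that
\[
 \|D^j(\hpsi-T)(v)\|\le Cr^{\beta-j}(1+\|v\|/r)^{\beta-1-j}\le Cw(v)^{\beta-j}.
\]
This proves the first claim. The others follow from $w\le2b$, by enlarging $C_1$ and then decreasing $b_0$.

(c) Put $y=\psi(v)$. Since $W^\top D\psi=\mathrm{Id}$, we can write $g(y)=D\psi(v)s$ with $\|s\|\le\|g(y)\|$. Then $\|g(y)\|^2=\langle\nabla(f\circ\psi)(v),s\rangle$. With (b), this gives
\[
 \|g(y)\|\le\|\nabla(f\circ\psi)(v)\|\le\|\nabla(f\circ\hpsi)(v)\|+Cw(v)^{\beta-1}.
\]
Now apply~\eqref{eq:transfer} with $z=\hpsi(v)$.\qed

\subsection{Coverage by Random Observations}

\begin{lemma}\label{lem:coverage}
Under Assumptions~\ref{ass:geometry} and~\ref{ass:mass}, $h_n(p)>0$ and $\E\,\omega(p)^s\le C_sh_n(p)^s$ for all $p\in\M$ and $s>0$. If $\mu$ is regular, then $\bar\omega=\max_\M\omega$ satisfies $\E\,\bar\omega^s\le C_s(\log n/n)^{s/m}$.
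\end{lemma}

\begin{proof}
We first show that stencils occur at every well-sampled scale. Choose a small $\eta'=\eta'(m,\beta)$ and then a small $r_0=r_0(m,\beta,L,b)$. Let $W_p:\R^m\to T_p\M$ be an isometry. For $r\le r_0$, the points $y_\alpha=\Psi_p(rW_p\alpha)$ satisfy $\|y_\alpha-p-rW_p\alpha\|\le\eta'r$.

Suppose that each ball $B(y_\alpha,\eta'r)$ contains an observation $z_\alpha$. Then $\|z_\alpha-z_0-rW_p\alpha\|\le3\eta'r$. The radius $r'$ of this family satisfies $|r'-r|\le3\eta'r$. Its frame satisfies $\|W-W_p\|\le C(m)\eta'$, because Gram--Schmidt is Lipschitz near orthonormal frames. For small $\eta'$ and $r_0$, the family is therefore a stencil and $\omega(p)\le2r$.

Since $B(p,r)\subset B(y_\alpha,(\beta+1)r)$, doubling gives $\mu(B(y_\alpha,\eta'r))\ge c\mu(B(p,r))$. Hence
\begin{equation}\label{eq:tail}
 \Prob\{\omega(p)>2r\}\le|\Lambda|\exp\big(-cn\mu(B(p,r))\big),\qquad 0<r\le r_0 .
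\end{equation}

Next we show that the mass grows with the radius. For $r\le r_0$, the chart $\Psi_p$ provides $y\in\M$ with $3r\le\|y-p\|\le4r$. The balls $B(p,r)$ and $B(y,r)$ are disjoint subsets of $B(p,5r)$, and $B(p,r)\subset B(y,8r)$. Thus
\[
 \mu(B(p,5r))\ge(1+\kappa^{-3})\,\mu(B(p,r)).
\]
Letting $r\downarrow0$ shows that $\mu$ has no atoms, so $h=h_n(p)>0$. If $h>r_0$, the moment bound follows from $\omega\le1$. Otherwise let $J$ be the largest integer with $5^Jh\le r_0$, so that $\omega\le1\le5^{J+1}h/r_0$. Applying~\eqref{eq:tail} at the radii $5^jh$ gives
\[
 \E\,\omega(p)^s\le(2h)^s+C_s\sum_{j=0}^J(5^jh)^s\exp\big(-c(1+\kappa^{-3})^j\big)\le C_sh^s .
\]

If $\mu$ is regular, a packing argument gives an $r$-net of $\M$ with at most $Cr^{-m}$ points. Since $\omega$ is $1$-Lipschitz, \eqref{eq:tail} yields $\Prob\{\bar\omega>3r\}\le Cr^{-m}e^{-cnr^m}$ for $r\le r_0$. Take $r$ to be a large multiple of $(\log n/n)^{1/m}$, so that the right side is at most $C_sn^{-s/m}$. This proves the last claim, which is trivial if this $r$ exceeds $r_0$.
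\end{proof}

\section{Proofs of Descent and Stationarity}

We begin with the ideal kernel. We then prove corresponding estimates for one penalized call, and combine them along the trajectory.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Constants here depend on $(\M,f,\rho,\lambda_-)$. Define the Moreau envelope $F(x)=\min_\M E_{\lambda,x}\ge f_\star$. Fix an input $x$ and a temperature $\tau$. Put $R=1+\dist(x,\M)$ and $E=E_{\lambda,x}$, and let $Y\sim Q_{\lambda,\tau}(x,\cdot)$. On $\M$ we have $\|\nabla E\|\le CR$ and $\|\nabla^2E\|\le C$. The Laplace--Beltrami operator therefore satisfies $|\Delta_\M E|\le CR$.

\noindent\textbf{Descent.} At a minimizer $y_*$ of $E$ on $\M$, the vector $\nabla E(y_*)$ is normal. By~\eqref{eq:taylor} and~\eqref{eq:chord}, $E(y)\le F(x)+CR\|y-y_*\|^2$ on $\M$. Integrating over $B(y_*,\sqrt{\tau/R})$ gives
\[
 Z=\int e^{-(E-F(x))/\tau}d\mu\ge c(\tau/R)^{m/2}.
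\]
Also $\mu(B(x,r))\le Cr^m$ for every $r>0$. Consequently,
\begin{align*}
 \E\exp\Big[\frac1\tau\Big(f(Y)+\frac{\|Y-x\|^2}{4\lambda}-F(x)\Big)\Big]
 &=\frac1Z\int e^{-\|y-x\|^2/(4\lambda\tau)}\mu(dy)\\
 &=\frac1Z\int_0^\infty e^{-t}\mu\big(B(x,\sqrt{4\lambda\tau t})\big)\,dt\le C(\lambda R)^{m/2}.
\end{align*}
Since $\lambda R\ge\lambda_-$, the logarithm of the right side is at most $C\lambda R$. Jensen's inequality gives
\begin{equation}\label{eq:ideal-descent}
 \E f(Y)+\frac{\E\|Y-x\|^2}{4\lambda}\le F(x)+C\lambda R\tau .
\end{equation}

\noindent\textbf{Gradient.} The divergence theorem on $\M$, applied to $\rho e^{-E/\tau}\grad E$, gives
\[
 \E\|\grad E(Y)\|^2=\tau\,\E\big[\Delta_\M E+\langle\grad\log\rho,\grad E\rangle\big](Y)\le CR\tau .
\]
Since $g(Y)=\grad E(Y)-\Pi_Y(Y-x)/\lambda$, we obtain $\E\|g(Y)\|^2\le2\E\|Y-x\|^2/\lambda^2+CR\tau$.

\noindent\textbf{Sampling error.} Couple $Y$ with $\widehat Y\sim\widehat Q_{\lambda,\tau}(x,\cdot)$ so that $\E\|\widehat Y-Y\|^2\le\varepsilon^2$. Using $Y$ as a candidate in the definition of $F(\widehat Y)$ gives $\E F(\widehat Y)\le\E f(Y)+\varepsilon^2/(2\lambda)$. By~\eqref{eq:transfer} and~\eqref{eq:ideal-descent},
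\[
 \E\,\St(\widehat Y)\le\frac{4\E\|Y-x\|^2}{\lambda^2}+C(R\tau+\varepsilon^2)
 \le\frac{16}{\lambda}\big(F(x)-\E F(\widehat Y)\big)+C(R\tau+\varepsilon^2).
\]
Apply this at $x=X_k$ and sum over $k=1,\dots,N$. Since $Q$ is carried by $\M$, \eqref{eq:oracle} gives $\E\dist(X_k,\M)^2\le\varepsilon^2$ for $k\ge1$. Hence $\tau_k\E R\le2\tau_k+\varepsilon^2$ and $\E F(X_1)-f_\star\le\Delta_1+\varepsilon^2/(2\lambda)$. Dividing by $N$ proves the theorem.\qed

\subsection{One Penalized Call}

Fix a dataset that contains a stencil. Consider a call with anchor $x\in\Tube$, stepsize $\lambda\in[\lambda_-,\infty]$ and temperature $\tau$. Write
\[
 X=\hpsi_I(V),\quad Y=\psi_I(V),\quad w=w_I(V),\quad u=U_I(V),\quad \xi=H_{I,x}(V)-H_\star(x)\ge0 .
\]

\begin{lemma}\label{lem:call}
The following bounds hold, with expectations over $V$ only.
\begin{enumerate}
\item[(i)] $(\E\xi^2)^{1/2}\le C\tau\log(e/\tau)$ and $\E\,\xi^{2-2/\beta}\le C\tau$.
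\item[(ii)] If $\lambda<\infty$, then $\E\big[u+\|X-x\|^2/(4\lambda)\big]\le H_\star(x)+C\lambda\tau$.
\item[(iii)] $\E\,\St(X)\le C\,\E\big[\|X-x\|^2/\lambda^2+\tau+w^{2\beta-2}\big]$.
\item[(iv)] $w\le4\omega(P(X))+C\xi^{1/\beta}$.
\item[(v)] $c\,(\Gap(X)+w^\beta)\le u-f_\star\le C\big(\lambda^{-1}+\omega(p_\star)^\beta\big)+\xi$ for every minimizer $p_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with two consequences of the choice of $A$. Since $\Tube$ has diameter at most $L+1$, the energy $E_{\lambda,x}$ is $K$-Lipschitz on $\Tube$. By Proposition~\ref{prop:patch}(b) and $KC_1\le A/2$, all $i$ and $v$ satisfy
\begin{equation}\label{eq:sandwich}
 \tfrac12Aw_i(v)^\beta\le H_{i,x}(v)-E_{\lambda,x}(\psi_i(v))\le\tfrac32Aw_i(v)^\beta .
\end{equation}
Moreover, if $\|v\|=b$, then $w_i(v)^\beta\ge r_i^\beta+b^\beta$, and so $H_{i,x}(v)-H_{i,x}(0)\ge Ab^\beta-KC_1b>0$. Every minimizer $v_i^*$ of $H_{i,x}$ is therefore interior to $\B$. The gradient and Hessian of $H_{i,x}$ are bounded by $C$ on $\B$, so
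\begin{equation}\label{eq:quadratic}
 H_{i,x}(v)\le H_{i,x}(v_i^*)+C\|v-v_i^*\|^2 .
\end{equation}

Write $H=H_{I,x}$. The set $(1-\sqrt\tau)v_I^*+\sqrt\tau\,\B$ lies in $\B$ and has volume $c\tau^{m/2}$. On it, \eqref{eq:quadratic} and the choice of $I$ give $H\le H_\star(x)+C\tau$. Hence
\begin{equation}\label{eq:normalizer}
 Z=\int_\B e^{-(H(v)-H_\star(x))/\tau}dv\ge c\tau^{m/2}.
\end{equation}

(i) By~\eqref{eq:normalizer}, $\Prob\{\xi>t\}\le\min\{1,C\tau^{-m/2}e^{-t/\tau}\}$. Integrating this tail gives the first bound. The second follows because $1<2-2/\beta<2$.

(ii) Interpolation reproduces affine maps, so $W_I^\top(\hpsi_I(v)-a_I)=v$. Thus $\|\hpsi_I(v)-x\|\ge\|v-W_I^\top(x-a_I)\|$, and
\[
 \E\exp\Big[\frac1\tau\Big(u+\frac{\|X-x\|^2}{4\lambda}-H_\star(x)\Big)\Big]
 =\frac1Z\int_\B e^{-\|\hpsi_I(v)-x\|^2/(4\lambda\tau)}dv
 \le\frac{(4\pi\lambda\tau)^{m/2}}Z\le C\lambda^{m/2}.
\]
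Apply Jensen's inequality and use $\lambda\ge\lambda_-$.

(iii) The polynomial $\chi(v)=1-(\|v\|/b)^{2\beta-2}$ vanishes on $\partial\B$. The divergence theorem for $\chi e^{-H/\tau}\nabla H$ gives
\[
 \E\big[\chi(V)\|\nabla H(V)\|^2\big]=\tau\,\E\big[\operatorname{div}(\chi\nabla H)(V)\big]\le C\tau .
\]
Since $1-\chi(V)\le Cw^{2\beta-2}$, we get $\E\|\nabla H(V)\|^2\le C(\tau+\E w^{2\beta-2})$. By the definition of $H$,
\[
 \|\nabla(f\circ\hpsi_I)(V)\|\le\|\nabla H(V)\|+A\beta w^{\beta-1}+C_1\|X-x\|/\lambda .
\]
Proposition~\ref{prop:patch}(c) completes the proof of (iii).

(iv) Let $y\in\M$ satisfy $\omega(y)\le b$, and let patch $j$ attain $\omega(y)$. By Proposition~\ref{prop:patch}(a), $y=\psi_j(v)$ with $\|v\|\le\|y-a_j\|$, so $w_j(v)\le\omega(y)$. The upper bound in~\eqref{eq:sandwich} yields
\begin{equation}\label{eq:competitor}
 H_\star(x)\le E_{\lambda,x}(y)+\tfrac32A\,\omega(y)^\beta\qquad\text{if }y\in\M\text{ and }\omega(y)\le b .
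\end{equation}
The lower bound in~\eqref{eq:sandwich} gives $E_{\lambda,x}(Y)+\frac12Aw^\beta\le H_\star(x)+\xi$. If $\omega(Y)\le b$, take $y=Y$ in~\eqref{eq:competitor} to obtain $w^\beta\le3\omega(Y)^\beta+2\xi/A$. If $\omega(Y)>b$, then $w\le2b<2\omega(Y)$. In both cases
\[
 w\le2\omega(Y)+(2\xi/A)^{1/\beta}.
\]
Finally, $\|P(X)-Y\|\le2\|X-Y\|\le w/4$, so $\omega(Y)\le\omega(P(X))+w/4$. Substituting and rearranging proves (iv).

(v) The case $\lambda=\infty$ of~\eqref{eq:sandwich} gives $u-f_\star\ge f(Y)-f_\star+\frac12Aw^\beta$. Since $\Gap(X)\le f(Y)-f_\star+Cw^\beta$ and $f(Y)\ge f_\star$, the first inequality follows. For the second, note that $u\le H_\star(x)+\xi$. If $\omega(p_\star)\le b$, apply~\eqref{eq:competitor} with $y=p_\star$. Otherwise use $H_\star(x)-f_\star\le C\le Cb^{-\beta}\omega(p_\star)^\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Evaluate every $H_{i,x}$ on a $c\sqrt\tau$-net of $\B$ with at most $C\tau^{-m/2}$ points. For small $c$, \eqref{eq:quadratic} shows that the least value $\widetilde H$ found lies in $[H_\star(x),H_\star(x)+\tau]$. A patch attaining it is a valid choice of $I$. Now propose $v$ uniformly in $\B$ and accept it with probability $\exp[-(H_{I,x}(v)-\widetilde H+\tau)/\tau]\le1$. An accepted point has the required law. By~\eqref{eq:normalizer}, each trial succeeds with probability at least $c\tau^{m/2}$.
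\end{proof}

\subsection{Proofs of the Finite-Sample Guarantees}

Every $X_k$ with $k\ge1$ lies on a patch, hence in $\Tube$. Lemma~\ref{lem:call} therefore applies to each call $k\ge1$, conditionally on the data and the past. We write $\xi_k$ for the excess energy of call $k$, and $\widehat w_{k+1}$ for the value of $w$ at its output. Since $X_k$ is itself a candidate in call $k$,
\begin{equation}\label{eq:stay}
 H_\star(X_k)\le u_k\qquad(k\ge1).
\end{equation}
Also $f_\star\le u_k\le C$, by~\eqref{eq:sandwich} with $\lambda=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Combine Lemma~\ref{lem:call}(ii) with~\eqref{eq:stay}, sum over $k$, and multiply by $4/(N\lambda)$:
\begin{equation}\label{eq:steps}
 \frac1N\sum_{k=1}^N\frac{\E\|X_{k+1}-X_k\|^2}{\lambda^2}\le\frac{4\widehat\Delta_1}{N\lambda}+C\bar\tau_N .
\end{equation}
Part~(iii) then gives
\begin{equation}\label{eq:master}
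 \frac1N\sum_{k=1}^N\E\,\St(X_{k+1})\le C\Big[\frac{\widehat\Delta_1}{N\lambda}+\bar\tau_N+\frac1N\sum_{k=1}^N\E\,\widehat w_{k+1}^{2\beta-2}\Big].
\end{equation}
By parts~(iv) and~(i), $\E\,\widehat w_{k+1}^{2\beta-2}\le C\big(\E\,\omega(p_{k+1})^{2\beta-2}+\tau_k\big)$.
\end{proof}

From here on the data are random. If they contain no stencil, then $\omega(p_\star)=1$ and $\St,\Gap\le C$ at every output. By Lemma~\ref{lem:coverage}, this event contributes at most $C_sh_n(p_\star)^s$ to each expectation, for any $s>0$. We therefore restrict all expectations to the event that a stencil exists.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The logarithmic bound follows from Theorem~\ref{thm:data}, the inequality $\omega(p_{k+1})\le\bar\omega$, and Lemma~\ref{lem:coverage}.

(a) When $\lambda_0=\infty$, the first call ignores its anchor, so Lemma~\ref{lem:call} applies to it as well. Part~(v) gives $u_1-f_\star\le C\omega(p_\star)^\beta+\xi_0$. By~\eqref{eq:stay}, $u_{k+1}\le u_k+\xi_k$ for $k\ge1$. Hence, again by~(v),
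\[
 c\,\widehat w_{k+1}^\beta\le u_{k+1}-f_\star\le C\omega(p_\star)^\beta+\sum_{j=0}^k\xi_j .
\]
The point $p_\star$ does not depend on the data. By Minkowski's inequality, Lemma~\ref{lem:coverage} and part~(i), the right side has $L^2$ norm at most $Cn^{-\beta/m}$. Thus $\E\,\widehat w_{k+1}^{2\beta-2}\le Cn^{-2(\beta-1)/m}$. Averaging~\eqref{eq:master} over the data proves~\eqref{eq:main}.

(b) Put $\omega_\Crit=\max_{q\in\Crit}\omega(q)$. By~\eqref{eq:morse}, $\omega(p)\le\omega_\Crit+\gamma\|g(p)\|$ on $\M$. So either $\omega(p)\le2\omega_\Crit$ or $\omega(p)\le2\gamma\|g(p)\|$. Since $2\beta-2\ge4$ and $\omega\le1$,
\[
 \omega(p)^{2\beta-2}\le(2\omega_\Crit)^{2\beta-2}+4\gamma^2\bar\omega^2\|g(p)\|^2 .
\]
Let $\Sigma=N^{-1}\sum_{k=1}^N\E[\St(X_{k+1})\mid\mathcal D_n]$, which is at most $C$. Theorem~\ref{thm:data} gives a constant $C_2$ with
\[
 \Sigma\le C_2\Big[\frac1{N\lambda}+\bar\tau_N+\omega_\Crit^{2\beta-2}\Big]+C_2\gamma^2\bar\omega^2\,\Sigma .
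\]
When $C_2\gamma^2\bar\omega^2\le1/2$, the last term can be moved to the left. By Markov's inequality and Lemma~\ref{lem:coverage} with $s=2\beta$, the opposite event has probability at most $C(\log n/n)^{2\beta/m}\le Cn^{-2(\beta-1)/m}$. The same lemma gives $\E\,\omega_\Crit^{2\beta-2}\le C|\Crit|n^{-2(\beta-1)/m}$. Taking expectations proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Tildes mark quantities computed with the linearization $\tilde f$ at $X_k$, while $u_k$ still refers to $f$. Proposition~\ref{prop:patch}(c) and Lemma~\ref{lem:call}(i)--(iv) use only the bounds on the first two derivatives of the objective, and the Lipschitz bounds on it and its gradient on $\Tube$. They therefore hold for $\tilde f$.

Since $\tilde f(X_k)=f(X_k)$, we still have $\widetilde H_\star(X_k)\le u_k$. By~\eqref{eq:taylor} and the bound on $\lambda$, $u_{k+1}\le\tilde u_{k+1}+\|X_{k+1}-X_k\|^2/(8\lambda)$. Part~(ii) now gives~\eqref{eq:steps} with $8$ in place of $4$. Finally, $\|g(p_{k+1})-\tilde g(p_{k+1})\|\le C\|p_{k+1}-X_k\|$, so
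\[
 \St(X_{k+1})\le C\widetilde\St(X_{k+1})+C\|X_{k+1}-X_k\|^2 .
\]
As $\lambda\le1$, this yields~\eqref{eq:master} and Theorem~\ref{thm:data}. The other two claims were deduced from that theorem and Lemma~\ref{lem:coverage} alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Lemma~\ref{lem:call}(v), applied to call $N$, gives
\[
 \Gap(X_{N+1})+\widehat w_{N+1}^\beta\le C\big(\lambda_N^{-1}+\omega(p_\star)^\beta+\xi_N\big).
\]
Taking expectations and using part~(i) and Lemma~\ref{lem:coverage} proves the bound on $\Gap$. Raising the same inequality to the power $2-2/\beta>1$ gives
\[
 \E\,\widehat w_{N+1}^{2\beta-2}\le C\big(\lambda_N^{-1}+h_n(p_\star)^{2\beta-2}+\tau_N\big).
\]
Insert this into part~(iii), and use $\|X_{N+1}-X_N\|\le L+1$ and $\lambda_N\ge\lambda_-$.
\end{proof}

\section{Proofs of the Lower Bounds}

Both proofs deform $\M$ inside balls that the sample is likely to miss. The first is a two-point argument. The second uses many balls, in the spirit of~\cite{kim}.

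\subsection{Local Deformations}

Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Take finitely many points $q_j\in\M$ and radii $0<h_j\le h$ such that the open balls $O_j=\{x:\|x-q_j\|<h_j\}$ are disjoint. Take unit vectors $t_j\in T_{q_j}\M$ and $\nu_j\perp T_{q_j}\M$, and $\theta\in\{0,1\}$. Define
\begin{equation}\label{eq:deform}
 \Phi(x)=x+\sum_j\Big(h_j^{\beta-1}\langle t_j,x-q_j\rangle-\theta h_j^\beta\Big)\,\varphi\Big(\frac{\|x-q_j\|^2}{h_j^2}\Big)\nu_j .
\end{equation}
Put $\M'=\Phi(\M)$ and $\mu'=\Phi_\#\mu$. The map $\Phi$ is the identity outside $\bigcup_jO_j$, and
\begin{equation}\label{eq:tilt}
 \Phi(q_j)=q_j-\theta h_j^\beta\nu_j,\qquad D\Phi(q_j)t_j=t_j+h_j^{\beta-1}\nu_j\in T_{\Phi(q_j)}\M' .
\end{equation}

\begin{lemma}\label{lem:perturb}
There are $L'(m,\beta,L)$ and $\kappa'(m,\kappa)$ such that, for all sufficiently small $h$, $(\M',f,\mu')$ satisfies Assumptions~\ref{ass:geometry} and~\ref{ass:mass} with these constants, and $\M'\subset\Tube$. If $\mu$ is regular, or has a positive $C^1$ density, then the same holds for $\mu'$, with bounds independent of $h$.
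\end{lemma}

\begin{proof}
The summands in~\eqref{eq:deform} have disjoint supports, so $\|D^l(\Phi-\mathrm{id})\|\le Ch^{\beta-l}$ for $0\le l\le\beta$. For small $h$, $\Phi$ is thus a diffeomorphism, $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz, and $\M'\subset\Tube$. This gives the conditions on $f$ and on the diameter for $L'\ge2L$. The mass conditions follow from
\[
 \mu(B(p,r/2))\le\mu'(B(\Phi(p),r))\le\mu(B(p,2r)).
\]
The statement on densities follows by a change of variables, since $D\Phi$ is close to the identity and $D^2\Phi$ is bounded.

For the charts, fix $p\in\M$ and an isometry $W:\R^m\to T_p\M$. Orthonormalizing $D\Phi(p)W$ gives an isometry $W'$ onto $T_{\Phi(p)}\M'$ with $\|W'-W\|\le Ch$. For $\|s\|\le1/(4L)$ put
\[
 \Gamma(s)=\Phi(\Psi_p(Ws)),\qquad\Theta(s)=W'^\top(\Gamma(s)-\Phi(p)).
\]
Then $\|D\Theta-\mathrm{Id}\|\le Ch\le1/2$. As in the proof of Proposition~\ref{prop:patch}(a), $\Gamma\circ\Theta^{-1}$ is a graph over the ball of radius $1/(8L)$ in $T_{\Phi(p)}\M'$, with derivatives of orders $1,\dots,\beta$ bounded by $C(m,\beta,L)$. A point of $\M'$ within $1/(8L)$ of $\Phi(p)$ is the image of a point within $1/(4L)$ of $p$, so it lies on this graph. Take $L'\ge8L$ larger than the derivative bound.
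\end{proof}

In both proofs below, we couple the datasets by applying $\Phi$ to a sample from $\mu$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let the $q_j$ be the points of $\Crit$. Take radii $h_j$ equal to $h_n(q_j)$, normals $\nu_j=\nabla f(q_j)/\|\nabla f(q_j)\|$, any unit tangents $t_j$, and $\theta=1$. A doubling law has full support, so these radii tend to zero as $n\to\infty$. Lemma~\ref{lem:perturb} therefore applies for large $n$.

\noindent\textbf{No point is stationary for both instances.} Pair $\nabla f(\Phi(q_j))$ with the tangent vector in~\eqref{eq:tilt}. This gives $\|g'(\Phi(q_j))\|\ge ch_j^{\beta-1}$ for large $n$. Given $x\in\R^D$, \eqref{eq:morse} provides $j$ with $\|x-q_j\|\le(1+\gamma)\St(x)^{1/2}$. By Lemma~\ref{lem:geometry} for $\M'$,
\[
 ch_j^{\beta-1}\le\|g'(P'(x))\|+C\|x-\Phi(q_j)\|\le\St'(x)^{1/2}+C\St(x)^{1/2}+Ch_j^\beta .
\]
For large $n$, every $x$ therefore satisfies $\St(x)+\St'(x)\ge c\min_{q\in\Crit}h_n(q)^{2\beta-2}$.

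\noindent\textbf{No point is optimal for both instances.} Since $p_\star\in\Crit$, \eqref{eq:tilt} gives $f'_\star\le f(\Phi(p_\star))\le f_\star-ch_n(p_\star)^\beta$. Since $f$ is Lipschitz on $\Tube$, every $x$ satisfies
\[
 f_\star\le f(P(x))\le f(P'(x))+C\big(\dist(x,\M)+\dist(x,\M')\big)\le f'_\star+C\big(\Gap(x)+\Gap'(x)\big).
\]
Hence $\Gap(x)+\Gap'(x)\ge ch_n(p_\star)^\beta$.

\noindent\textbf{The data often coincide.} By the definition of $h_n$, each open ball $O_j$ has mass at most $1/n$. With probability at least $(1-|\Crit|/n)^n\ge c$, the sample misses all of them. On this event the coupled datasets are equal, so the estimator, run with the same random seed, returns the same point. Taking expectations in the two pointwise bounds proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

Define $h$ by $\kappa h^m=\log n/(4n)$. On a fixed neighborhood of a critical point, the normal component $\nabla f-g$ has norm at least $c$. A grid in a chart provides $J\ge ch^{-m}$ points $q_j$ in this neighborhood at mutual distances at least $2h$. Take all radii equal to $h$, let $\nu_j$ be the direction of $\nabla f(q_j)-g(q_j)$, and let $\theta=0$.

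For $\sigma\in\{0,1\}^J$, let $\Phi_\sigma$ keep those summands of~\eqref{eq:deform} with $\sigma_j=1$. This defines an alternative with manifold $\M_\sigma$ and ideal kernel $Q^\sigma$. Every $\M_\sigma$ contains every $q_j$. We use the anchors $x_j=q_j+\lambda g(q_j)$.

\noindent\textbf{Separation of the kernels.} If $\sigma_j=0$, then $T_{q_j}\M_\sigma=T_{q_j}\M$. By~\eqref{eq:taylor} and~\eqref{eq:chord}, every $y\in\M_\sigma$ satisfies
\begin{align*}
 E_{\lambda,x_j}(y)-E_{\lambda,x_j}(q_j)
 &=f(y)-f(q_j)-\langle g(q_j),y-q_j\rangle+\frac{\|y-q_j\|^2}{2\lambda}\\
 &\ge\Big(\frac1{2\lambda}-C\Big)\|y-q_j\|^2 .
\end{align*}
For small $\lambda_+\le1$, the point $q_j$ is thus the unique proximal minimizer.

If $\sigma_j=1$, pair $\nabla E_{\lambda,x_j}(q_j)=\nabla f(q_j)-g(q_j)$ with the tangent vector in~\eqref{eq:tilt}. The Riemannian gradient of $E_{\lambda,x_j}$ on $\M_\sigma$ then has norm at least $ch^{\beta-1}$ at $q_j$. By Lemma~\ref{lem:geometry}, this gradient is $(C/\lambda)$-Lipschitz. It vanishes at every proximal minimizer, so all of these lie at distance at least $c\lambda h^{\beta-1}$ from $q_j$.

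As $\tau\downarrow0$, the mass of the ideal kernel outside any neighborhood of the proximal minimizers tends to zero~\cite[Proposition~A.2]{wu}. Let $\sigma^j$ be $\sigma$ with its $j$th entry flipped. Testing with the $1$-Lipschitz function $y\mapsto\|y-q_j\|$ gives
\begin{equation}\label{eq:separation}
 \liminf_{k\to\infty}W_2\big(Q^\sigma_{\lambda,\tau_k}(x_j,\cdot),Q^{\sigma^j}_{\lambda,\tau_k}(x_j,\cdot)\big)\ge c_0\lambda h^{\beta-1}
\end{equation}
for some $c_0>0$ and all $\sigma$ and $j$.

\noindent\textbf{An empty ball.} Each $O_j$ has mass at most $\log n/(4n)$, so the sample misses it with probability at least $n^{-1/2}$. These events are pairwise negatively correlated, because $1-s-t\le(1-s)(1-t)$ for $s,t\ge0$. The number of empty balls thus has mean at least $c\sqrt n/\log n$ and variance at most its mean. By Chebyshev's inequality, some ball is empty with probability at least $2/3$ when $n$ is large.

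On this event, let $j$ be the first index of an empty ball. For every $\sigma$, the coupled datasets for $\sigma$ and $\sigma^j$ are equal and produce the same $\widehat Q$. By~\eqref{eq:separation} and the triangle inequality, the error in the proposition is at least $c_0\lambda h^{\beta-1}/2$ for one of the two. It is therefore this large for at least half of all $\sigma$. Averaging over $\sigma$ yields one alternative for which this happens with probability at least $1/3$.\qed

\end{document}
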